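# Instance-Optimal Adaptive Sampling for k-Nearest Neighbor Regression on an Unknown Tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove finite-sample guarantees for $k$-nearest neighbor ($k$-NN) surrogates that must be accurate where a black-box function exceeds a threshold. Bettels, Knispel & Weber (2026) showed that their adaptive sampling kernels are consistent on a fixed grid, provided that the tail region is known or is always contained in its estimate. We first turn this result into an explicit error bound. We then modify the local kernel so that it needs neither a grid nor any assumption on the tail. Its normalizing constant bounds the error pathwise. Up to universal constants and a factor $k$ in the budget, this bound is on average as small as the best guarantee available to any design and any estimator for the same black box, if the competitor works with a growth condition enlarged by a fixed factor $\lambda>3$. No method has this property for $\lambda<3$. In fixed dimension no enlargement is needed, provided that the Lipschitz bound is strict. We also compare the error with the optimal quantization error of the true tail and obtain sharp leading constants, 4 in general and 2 in the Euclidean case.

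**Keywords:** Black-box surrogate modeling; $k$-nearest neighbor regression; adaptive sampling; oracle inequality; error certificate

## 1 Introduction

When a single run of a simulation model is expensive, a surrogate has to be built from few evaluations. In risk applications the surrogate matters mainly on the tail, the set of inputs whose output exceeds a threshold. This set is itself unknown. The same budget must therefore pay both for locating the tail and for approximating the model on it.

Bettels, Knispel & Weber (2026), henceforth BKW, approach this problem with $k$-NN regression and a growth condition $|s(x)-s(y)|\le\varphi(x,y)$. They sample in proportion to the reduction of an error bound. Their main theoretical result, Proposition 4.6, gives almost sure convergence at the tail points of a fixed grid. Its proof shows that each such point is eventually sampled $k$ times, so it gives no error bound for smaller budgets. Moreover, two of its three kernels use the true tail. The third requires the estimated tail to contain the true one at every step, which usually cannot be guaranteed (BKW, Remark 4.5).

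We remove these restrictions. Our kernel keeps the diagonal term of the BKW score and restricts it to the inputs that the growth condition has not yet ruled out. Its normalizing constant $W_N$ dominates the tail error $\mathcal E_N$ after $N$ evaluations. For every black box satisfying the growth condition, in every dimension,

$$\mathbb E[\mathcal E_N]\le \mathbb E[W_N]\le 640\,\mathcal R_4(n)\qquad\text{if } N\ge 25(k+1)n .$$

Here $\mathcal R_4(n)$ is the smallest error that can be guaranteed under the growth condition $4\varphi$ from $n$ evaluations, with any estimator and with points chosen in full knowledge of the black box.

Our contributions are the following:

- (i) We give a finite-sample bound for each of the three BKW kernels (Theorem 4.1).
- (ii) For the modified kernel we prove oracle inequalities that need no grid and no information about the tail (Theorem 4.2). Versions hold for semi-adaptive sampling and for uncertain growth conditions.
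- (iii) We show that this kernel is instance optimal (Theorem 5.1). The enlargement factor 3, the leading constants and the order of the remainder cannot be improved (Proposition 5.3).

### 1.1 Literature

For $k=1$ and a known tail, our kernel is the $D^2$-sampling of Arthur & Vassilvitskii (2007). Its cost with $N$ points is compared with the optimum for $m<N$ points in Aggarwal, Deshpande & Kannan (2009), Wei (2016), and Makarychev, Reddy & Shan (2020). The best such bounds known to us are those of Kaplan & Naori (2026). As $N/m\to\infty$, their ratios tend to about $4.383$ in metric spaces and $2.618$ in Euclidean spaces, against lower bounds $4$ and $2$. Theorem 4.2 gives $4+O(m/N)$ and $2+O(m/N)$, which closes both gaps in this limit. For moderate $N/m$ their bounds are much better than ours.

From Aggarwal, Deshpande & Kannan (2009) we take the idea that a badly served cell is likely to be hit near its center. Kaplan & Naori (2026) suggest exploiting later hits of a cell, and Reddy (2026) does so to find the exact Euclidean ratio for $N=m$. Batch sampling is studied in Bahmani et al. (2012), greedy quantization in El Nmeir, Luschgy & Pagès (2020), and clustering with several nearest centers in Kumar & Raichel (2013).

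Excluding inputs by a Lipschitz envelope goes back to Piyavskii (1972) and Shubert (1972), and Malherbe & Vayatis (2017) sample at random from the remaining set. Level sets and failure probabilities are treated in Bachoc, Cesari & Gerchinovitz (2021a) and Bernard et al. (2022). Instance-dependent bounds for certified optimization are given in Bachoc, Cesari & Gerchinovitz (2021b) and Zhao (2026). These works concern other losses. Our benchmark $\mathcal R_\lambda$ adapts the local radius of information of Traub, Wasilkowski & Woźniakowski (1988).

### 1.2 Outline

Section 2 fixes the setting. Section 3 constructs the error bound and quantifies its reduction. Section 4 contains the finite-sample results, and Section 5 treats their optimality. Section 6 concludes, and the appendix collects the proofs.

## 2 The Problem of Sampling an Unknown Tail

Let $\nu$ be a known probability measure on a measurable space $(S,\mathcal S)$, for example $\mathbb R^d$ or a grid. Let $s:S\to\mathbb R$ be measurable, fix $\gamma\in\mathbb R$, and put $T=\{s\ge\gamma\}$. Throughout, $\varphi$ is a known, jointly measurable pseudometric on $S$ with

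$$|s(x)-s(y)|\le\varphi(x,y),\qquad \int\varphi(x,z)^2\,d\nu(z)<\infty\qquad(x,y\in S).\tag{1}$$

The Lipschitz property always refers to $\varphi$, and $\varphi(z,Y)=\min_{y\in Y}\varphi(z,y)$.

The first $k$ design points are arbitrary. For $N\ge k$, the point $X_{N+1}$ has conditional law $\mu_{N+1}$ given $\mathcal F_N=\sigma(X_1,\dots,X_N)$. Let $X_{(i,N)}(z)$ be the $i$-th nearest design point to $z$ with respect to $\varphi$, with any measurable rule for ties. The surrogate and its tail error are

$$\hat s_{k,N}(z)=\frac1k\sum_{i=1}^k s(X_{(i,N)}(z)),\qquad \mathcal E_N=\int_T(\hat s_{k,N}-s)^2\,d\nu .$$

**Remark 2.1.** BKW take $\varphi$ to be monotone in the Euclidean distance, so their Euclidean neighbors are neighbors in our sense. They do not assume the triangle inequality. Suppose that a growth condition $\omega(|x-y|)$ with nondecreasing $\omega$ holds on $\mathbb R^d$. Subdividing segments shows that it remains valid with $\omega$ replaced by $\omega_*(t)=\inf\{\sum_i\omega(t_i):\sum_i t_i\ge t\}$, where $\omega_*(0)=0$. This smaller function is nondecreasing and subadditive, so it defines a pseudometric.

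Write $R_{i,N}(z)=\varphi(X_{(i,N)}(z),z)$, $R_N=R_{k,N}$, and $\Sigma_N=\sum_{i<k}R_{i,N}$. On a grid $S$, the kernels in Proposition 4.6 of BKW have the form

$$\mu_{N+1}(y)=\frac1{\sigma_N}\sum_{z\in H_N(y)\cap T_N}\Delta_N(y,z)\,\nu(z),\tag{2}$$

where $\sigma_N$ is the normalizing constant and

$$\Delta_N(y,z)=\big[(R_N(z)+\Sigma_N(z))^2-(\varphi(y,z)+\Sigma_N(z))^2\big]_+ .$$

Their three cases are:

- (i) $H_N(y)=S$ and $T_N=T$;
- (ii) $H_N(y)$ is a grid ball centered at $y$, and $T_N=T$;
- (iii) $H_N(y)$ is such a ball and $T_N=\{\hat s_{k,N}\ge\gamma_N\}$, under the hypothesis that $T\subseteq T_N$ for all $N$.

## 3 Error Analysis for Sequential Designs

The analysis has three steps. We bound the error by an observable quantity, introduce comparison designs, and estimate how fast sampling approaches them.

### Step 1: A Computable Error Bound

Define

$$\bar R_N=\frac{R_N+2\Sigma_N}{2k-1},\qquad w_N=R_N\bar R_N .$$

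Then $(2k-1)w_N(z)=\Delta_N(z,z)$ is the diagonal term of the score in (2). The inputs not yet excluded from the tail form the set

$$A_N=\{z\in S: s(X_i)+\varphi(X_i,z)\ge\gamma\text{ for all }i\le N\}.$$

For $K\in\mathcal S$ put

$$W_N(K)=\int_{K\cap A_N}w_N\,d\nu,\qquad W_N=W_N(S).$$

Computing $W_N$ requires no further evaluation of $s$.

**Lemma 3.1.** *The functions $R_N$ and $\bar R_N$ are 1-Lipschitz and nonincreasing in $N$, and $R_N/(2k-1)\le\bar R_N\le R_N$. Moreover, $T\subseteq A_{N+1}\subseteq A_N$ and*

$$\mathcal E_N\le W_N(T)\le W_N .$$

*Proof.* See Appendix A.1. □

### Step 2: Comparison Designs

The first benchmark is the optimal quantization error of the true tail,

$$Q_m=\inf_{Y\subseteq S,\ 1\le|Y|\le m}\int_T\varphi(z,Y)^2\,d\nu(z).$$

The second benchmark also charges for excluding inputs.

**Definition 3.2.** A finite sequence $x_1,x_2,\dots$ is *admissible* if $s(x_i)+\varphi(x_i,x_j)\ge\gamma$ for all $i<j$. The *capacity* $\operatorname{cap}(B)$ of a set $B$ is the supremum of the lengths of admissible sequences in $B$. For integers $n\ge k$,

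$$\Theta_n=\inf\Big\{\int_{S\setminus B}\varphi(z,Y)^2\,d\nu(z):\ B\in\mathcal S,\ \emptyset\ne Y\subseteq S,\ \operatorname{cap}(B)+k|Y|\le n\Big\}.$$

A comparison design thus discards a set $B$ at the price $\operatorname{cap}(B)$ and quantizes the rest at the price $k$ per center. Section 5 relates $\Theta_n$ to the performance of arbitrary methods.

### Step 3: Reduction of the Error Bound

Call $\varphi$ *Hilbertian* if $\varphi(x,y)=\|\Phi(x)-\Phi(y)\|$ for a measurable map $\Phi$ into a separable Hilbert space. The main example is $L|x-y|$. All statements involving $(c,C)$ hold with

$$(c,C)=(4,24)\quad\text{for every }\varphi,\qquad\text{and also with}\quad(c,C)=(2,1600)\quad\text{for Hilbertian }\varphi .$$

**Proposition 3.3.** *Let $K,B\in\mathcal S$ and $\emptyset\ne Y\subseteq S$ satisfy $\operatorname{cap}(B)+k|Y|\le n$, and put $q=\int_{K\setminus B}\varphi(z,Y)^2\,d\nu(z)$. Let $N\ge k$ and $\ell\ge1$. Suppose that a finite $\mathcal F_N$-measurable $V\ge0$ satisfies the inequality of measures*

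$$V\mu_{i+1}\ge\mathbb 1_{K\cap A_i}\,w_i\,\nu\qquad(N\le i<N+\ell).$$

*Then*

$$\mathbb E[W_{N+\ell}(K)\mid\mathcal F_N]\le c\,q+\frac{Cn}{\ell}\,V .$$

*Proof.* See Appendix A.1. □

The proof gives each sample a score that measures its progress towards the comparison design. The scores sum to $O(n)$ along every path, while the expected score remains large as long as $W_i(K)$ exceeds $cq$ substantially.

## 4 Finite-Sample Error under the Sampling Kernels

### 4.1 The Kernels of Bettels, Knispel & Weber

**Theorem 4.1.** *Let $N\ge k$, and let $V\ge0$ be finite and $\mathcal F_N$-measurable with $V\mu_{i+1}\ge\mathbb 1_Tw_i\nu$ for all $i\ge N$. Then, for all $m,\ell\ge1$,*

$$\mathbb E[\mathcal E_{N+\ell}\mid\mathcal F_N]\le c\,Q_m+\frac{Ckm}{\ell}\,V .$$

*If $(S,\varphi)$ is separable, then almost surely $\mathcal E_i\to0$ and $\hat s_{k,i}(z)\to s(z)$ for all $z$ in the support of $\nu|_T$.*

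*The kernels (2) satisfy the hypothesis with $V=\sigma_N/(2k-1)$ in case (i). In cases (ii) and (iii) they satisfy it with $V=h\int w_N\,d\nu$, provided that at each step every $z$ lies in $H_i(y)$ for at most $h$ points $y$.*

*Proof.* See Appendix A.2. □

A finite $h$ exists if the grid is finite or the radii of the balls are bounded. When the radii are a bounded number of mesh widths, as in the implementation of BKW, $h$ does not depend on the mesh size.

### 4.2 Certified Proportional Sampling

We now drop all assumptions on the tail and sample from

$$\mu^\star_{N+1}(dz)=\frac{\mathbb 1_{A_N}(z)\,w_N(z)}{W_N}\,\nu(dz).\tag{3}$$

If $W_N=0$, the error is zero and we put $\mu^\star_{N+1}=\nu$. The following theorem is our main result.

**Theorem 4.2.** *Assume (1), and let $n\ge k$.*

*(a) Suppose that $\mu_{i+1}\ge\kappa\mu^\star_{i+1}$ for all $i\ge k$ and some $\kappa\in(0,1]$. Then, for $\varepsilon\in(0,4]$ and $\ell\ge1$,*

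$$\mathbb P\big(W_{k+\ell}>(4+\varepsilon)\Theta_n\big)\le\exp\Big(9n-\frac{\kappa\varepsilon\ell}{32}\Big).\tag{4}$$

*(b) Suppose that $\mu_{i+1}=\mu^\star_{i+1}$ for all $i\ge k$. Then, for $N\ge25n$ and $m\ge1$,*

$$\mathbb E[\mathcal E_N]\le\mathbb E[W_N]\le160\,\Theta_n,\tag{5}$$

$$\mathbb E[W_{2N}]\le\Big(c+160\,C\,\frac nN\Big)\Theta_n,\tag{6}$$

$$\mathbb E[\mathcal E_{2N}]\le c\,Q_m+160\,C\,\frac{km}N\,\Theta_n.\tag{7}$$

*Proof.* See Appendix A.2. □

The leading term of (7) involves only the true tail, so the price of not knowing it is confined to the remainder. In (a), a fraction $1-\kappa$ of the sampling probability may follow any other rule, such as simulated annealing or a plug-in estimate of the tail.

### 4.3 Consequences for the Implementation

*Semi-adaptive sampling.* Suppose that (3) is recomputed only at the times $k,k+M,k+2M,\dots$. At each such time $N$, monotonicity of $A_i$ and $w_i$ shows that Proposition 3.3 applies with $K=S$ and $V=W_N$. If $\ell\ge48n$ is a multiple of $M$, then $\mathbb E[W_{N+\ell}\mid\mathcal F_N]\le4\Theta_n+W_N/2$. Iteration gives

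$$\mathbb E[W_{k+j\ell}\mid\mathcal F_k]\le8\,\Theta_n+2^{-j}W_k\qquad(j\ge1).$$

*Uncertain growth conditions.* Let $\varphi_1,\varphi_2,\dots$ be candidate pseudometrics with finite second moments, each monotone in the Euclidean distance. Sample from the mixture of their kernels (3) with weights $\kappa_j>0$. Then (4) holds, with $\kappa=\kappa_j$, for every candidate that satisfies (1). It is not necessary to know which candidates do.

*Finite grids.* Suppose that $\nu$ is carried by a finite set $G$. While $W_i>0$, a draw from (3) lies in $G\cap A_i\cap\{w_i>0\}$. Hence each tail point is drawn at most $k$ times, and the other draws form an admissible sequence. Almost surely, therefore,

$$W_N=\mathcal E_N=0\qquad\text{for }N\ge k+k|G\cap T|+\operatorname{cap}(G\setminus T).$$

Here $\operatorname{cap}(G\setminus T)\le|G\setminus T|$. BKW show that the corresponding time for their kernels is finite but give no upper bound.

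## 5 Optimality

### 5.1 Comparison with Arbitrary Methods

For $\lambda\ge1$ and a finite set $Y\subseteq S$, let $\mathcal L_\lambda(Y)$ be the class of measurable $\lambda$-Lipschitz functions that agree with $s$ on $Y$. Define

$$\mathcal R_\lambda(n)=\inf_{1\le|Y|\le n}\ \inf_{g}\ \sup_{\tilde s\in\mathcal L_\lambda(Y)}\int_{\{\tilde s\ge\gamma\}}(g-\tilde s)^2\,d\nu,$$

where $g$ ranges over all measurable functions.

Consider any method, possibly adaptive and randomized, that evaluates $s$ at $n$ points. If it reports an error bound valid for all $\lambda$-Lipschitz functions consistent with its data, that bound is at least $\mathcal R_\lambda(n)$. In particular, Lemma 3.1 gives $\mathcal R_1(N)\le W_N$. The next theorem provides converse inequalities.

**Theorem 5.1.** *Let the design be sampled from (3).*

*(a) For $\lambda>3$ and $N\ge25(k+1)n$,*

$$\mathbb E[W_N]\le\frac{640}{(\lambda-3)^2}\,\mathcal R_\lambda(n).$$

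*(b) Let $S\subseteq\mathbb R^d$ and $\varphi(x,y)=L|x-y|$. Suppose that $s$ is $\theta$-Lipschitz with respect to $\varphi$ for some, possibly unknown, $\theta<1$. Then, for $N\ge25\big(k+(5/(1-\theta))^d\big)n$,*

$$\mathcal R_1(N)\le\mathbb E[W_N]\le\frac{2560}{(1-\theta)^2}\,\mathcal R_1(n).$$

*Proof.* See Appendix A.3. □

### 5.2 Asymptotic Error

We use Zador's theorem (Graf & Luschgy (2000), Theorem 6.2). It states that there is a constant $J_d\in(0,\infty)$ such that every $f\ge0$ on $\mathbb R^d$ with $\int(1+|z|^{2+\eta})f(z)\,dz<\infty$ for some $\eta>0$ satisfies

$$\lim_{m\to\infty}m^{2/d}\inf_{|Y|\le m}\int\min_{y\in Y}|z-y|^2f(z)\,dz=J_d\Big(\int f^{d/(d+2)}\Big)^{(d+2)/d}.$$

**Corollary 5.2.** *Let $S=\mathbb R^d$ and $\varphi(x,y)=L|x-y|$. Let $\nu$ have a density $f$ and a finite moment of some order greater than 2, and put $\Lambda=L^2J_d\big(\int_Tf^{d/(d+2)}\big)^{(d+2)/d}$. Under the hypothesis of Theorem 4.2(a), almost surely*

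$$\limsup_{N\to\infty}N^{2/d}W_N\le8\,(80k/\kappa)^{2/d}\Lambda .$$

*Conversely, $\liminf_n n^{2/d}\mathcal R_\lambda(n)\ge(\lambda-1)^2\Lambda/4$ for every $\lambda>1$.*

*Proof.* See Appendix A.3. □

Only the density on the true tail enters, and no regularity of the boundary of $T$ is required.

### 5.3 Limits of Improvement

In all examples below, $S$ is a finite subset of a Euclidean space and $\varphi$ is monotone in the Euclidean distance.

**Proposition 5.3.**

*(a) Let $1\le\lambda<3$ and $N\ge1$. There is a setting $(S,\varphi,\nu,\gamma)$ in which every method using $N$ evaluations has positive expected error for some $s$ satisfying (1) and $\mathcal R_\lambda(2)=0$.*

*(b) Let $1\le m\le N$. There is a setting in which every method using $N$ evaluations has expected error at least $m/(64N)$ for some $s$ satisfying (1), $Q_m=0$ and $\Theta_k\le1$.*

*(c) For every $k$, the constant $c$ in (6) and (7) cannot be lowered below 4, or below 2 for Hilbertian $\varphi$, whatever the value of $C$.*

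*Proof.* See Appendix A.3. □

By (a), no method satisfies Theorem 5.1(a) with $\lambda<3$ and dimension-free constants. By (b), the remainder in (7) has the best possible order for fixed $k$.

## 6 Conclusion

Restricting the diagonal BKW score to the inputs not excluded by the growth condition gives a design with a computable error bound. This bound is optimal for each black box in the sense of Theorem 5.1, without a grid and without prior information about the tail.

Apart from the leading constants and the factor 3, our constants are not optimized. The optimal rate is proved for (3) and its mixtures, and we do not claim it for all kernels (2). We have also assumed exact sampling from the kernels. The effect of a Metropolis–Hastings approximation remains to be quantified.

## A Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 3.1:** Each $R_{i,N}$ is an order statistic of 1-Lipschitz functions. It is therefore 1-Lipschitz, and it cannot increase when a point is added. The function $\bar R_N$ is a convex combination of $R_{1,N},\dots,R_{k,N}$ that gives weight $1/(2k-1)$ to the largest. This proves the first sentence. The inclusions follow from (1) and the definition of $A_N$.

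Put $D_N=k^{-1}\sum_{i\le k}R_{i,N}$, so that $|\hat s_{k,N}-s|\le D_N$. The map $r\mapsto r(2kD_N-r)$ increases on $[0,kD_N]$, and $D_N\le R_N\le kD_N$. Hence

$$(2k-1)w_N=R_N(2kD_N-R_N)\ge(2k-1)D_N^2 .$$

Integration over $T$ completes the proof. □

For the rest of this subsection, fix $K$, $B$, $Y=\{y_1,\dots,y_m\}$, $n$ and $q$ as in Proposition 3.3. Put $\rho=\varphi(\cdot,Y)$. Partition $K\setminus B$ into measurable cells $P_1,\dots,P_m$ with $\rho=\varphi(\cdot,y_j)$ on $P_j$. Let $q_j=\int_{P_j}\rho^2\,d\nu$, so that $q=\sum_jq_j$.

**Lemma A.1.** *Let $u\ge1$. There are functions $\chi_N:S\to[0,1]$, $N\ge k$, depending measurably on $X_1,\dots,X_N$, with the following properties. Along every design sequence,*

$$\sum_{N\ge k}\chi_N(X_{N+1})\le12n.\tag{8}$$

*Moreover, $\chi_N=1$ on $K\cap B\cap A_N$, and for every $j$,*

$$\int_{P_j\cap A_N}\chi_Nw_N\,d\nu\ge\frac{u^2}{1+u^2}\big(W_N(P_j)-(1+u)^2q_j\big).\tag{9}$$

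*Consequently,*

$$\int_{K\cap A_N}\chi_Nw_N\,d\nu\ge\frac{u^2}{1+u^2}\big(W_N(K)-(1+u)^2q\big).\tag{10}$$

*Proof.* Put $\chi_N=0$ outside $K\cap A_N$ and $\chi_N=1$ on $K\cap B\cap A_N$. The points $X_{N+1}$ that fall into $B\cap A_N$ form an admissible sequence. They therefore contribute at most $\operatorname{cap}(B)$ to (8).

Fix $j$, and write $P=P_j\cap A_N$ and $p=\nu(P)$. If $p=0$, put $\chi_N=0$ on $P$, and (9) is trivial. Otherwise define

$$t=t_N=u\sqrt{q_j/p},\qquad a=R_N(y_j),\qquad b=\bar R_N(y_j)\le a .$$

Since $A_N$ shrinks, $t_N$ is nondecreasing. On $P$ we have $|R_N-a|\le\rho$ and $|\bar R_N-b|\le\rho$. We define $\chi_N$ on $P$ and verify (9) in three cases.

*Case 1: $a\le t$.* Put $\chi_N=0$. Since $w_N\le(t+\rho)^2$, Minkowski's inequality gives

$$W_N(P_j)\le\big(t\sqrt p+\sqrt{q_j}\big)^2=(1+u)^2q_j .$$

*Case 2: $a>t$ and $b\le7t$.* Put $\chi_N=(1-\rho^2/a^2)_+$. Then

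$$(1-\chi_N)w_N\le(a+\rho)^2\min\{1,\rho^2/a^2\}\le4\rho^2 .$$

Thus $\int_P\chi_Nw_N\,d\nu\ge(W_N(P_j)-4q_j)_+$, which implies (9).

*Case 3: $b>7t$.* Put $\chi_N=\mathbb 1_{\{\rho\le3t\}}$. If $q_j=0$, then $\chi_N=1$ almost everywhere on $P$, and (9) holds. Otherwise Markov's inequality gives $\nu(P\cap\{\rho\le3t\})\ge8p/9$. On this set $w_N\ge(4/7)^2ab$, so

$$\int_P\chi_Nw_N\,d\nu\ge\frac{128}{441}\,abp .$$

Where $\rho>3t$, we have

$$w_N\le ab\Big(1+\frac\rho{7t}\Big)^2\le ab\Big(\frac{\rho}{3t}+\frac\rho{7t}\Big)^2=\frac{100}{441}\,ab\,\frac{\rho^2}{t^2}.$$

Therefore

$$\int_P(1-\chi_N)w_N\,d\nu\le\frac{100}{441}\,\frac{abp}{u^2}\le\frac1{u^2}\int_P\chi_Nw_N\,d\nu,$$

and (9) follows.

It remains to bound the total score collected in $P_j$. Once $k$ points have scored under Case 3, they lie within $3t_N$ of $y_j$ at all later times. Then $b\le a\le3t_N$, and Case 3 cannot recur. It thus contributes at most $k$.

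If Case 2 occurs, let $N_1$ be its first occurrence and put $\tau=t_{N_1}$. Then $\tau>0$, because $0<a\le(2k-1)b\le7(2k-1)\tau$ at that time. The potential

$$\Psi_N=\sum_{i=1}^k\log\big(1+R_{i,N}(y_j)/\tau\big)$$

is nonnegative and nonincreasing. Since $\sum_{i\le k}R_{i,N_1}(y_j)\le(2k-1)b\le14k\tau$, Jensen's inequality gives $\Psi_{N_1}\le k\log15$.

Suppose that $X_{N+1}\in P$ receives a positive score under Case 2. Then $r=\rho(X_{N+1})<a$ and $\tau\le t_N<a$. The distance $r$ replaces $a$ among the $k$ smallest distances to $y_j$, so

$$\Psi_N-\Psi_{N+1}=\log\frac{\tau+a}{\tau+r}\ge\frac{a-r}{\tau+a}\ge\frac{a-r}{2a}\ge\frac14\,\chi_N(X_{N+1}).$$

Case 2 therefore contributes at most $4k\log15<11k$. The total score is at most $\operatorname{cap}(B)+12km\le12n$. Finally, summing (9) over $j$ and adding the integral over $K\cap B\cap A_N$ gives (10). □

The next lemma is needed only for the constant $c=2$.

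**Lemma A.2.** *Fix $N$ and omit it from the notation. For $P\in\mathcal S$ with $\nu(P)>0$ put*

$$I=\int_Pw\,d\nu,\qquad \Pi=\frac1{\nu(P)}\int_P\int_P\varphi^2\,d\nu\,d\nu,\qquad G(x)=\int_P\big(R(z)^2-\varphi(x,z)^2\big)_+\,d\nu(z).$$

*Then $\int_PwG\,d\nu\ge I(I-\Pi)/96$.*

*Proof.* For $x,z\in P$ write $t=\varphi(x,z)$ and

$$F=w(x)+w(z)-2t^2,\qquad \Gamma=w(x)\big(R(z)^2-t^2\big)_++w(z)\big(R(x)^2-t^2\big)_+ .$$

We claim that

$$\max\{R(x),R(z)\}^2\,F\le6\,\Gamma.\tag{11}$$

We may assume $F>0$ and, by symmetry, $R(z)\ge R(x)$.

First let $R(z)^2\le2t^2$. Denote the two values $w(x),w(z)$ by $\alpha\le\beta$. As $w\le R^2$, we have $\beta\le2t^2$ and $\Gamma\ge\alpha(\beta-t^2)_++\beta(\alpha-t^2)_+$. If $\alpha\ge t^2$, this gives $\Gamma\ge t^2F$. If $\alpha<t^2$, the same conclusion follows from

$$\alpha(\beta-t^2)-t^2F=(t^2-\alpha)(2t^2-\beta)\ge0 .$$

Hence $R(z)^2F\le2\Gamma$.

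Now let $R(z)^2>2t^2$. Put $a=R(x)\ge R(z)-t>0$ and $b=\bar R(x)\le a$, so that $w(z)\le(a+t)(b+t)$. If $t\ge a$, then

$$w(z)\le2t^2+2ab-(t-a)(t-b)\le2t^2+2ab .$$

If $t<a$, then $w(z)t^2/a^2\le2(b+t)t^2/a\le2t^2+2ab$. Since $ab=w(x)$, both cases give

$$F\le3w(x)+w(z)(1-t^2/a^2)_+ .$$

We have $R(z)^2\le2(R(z)^2-t^2)$, and $R(z)\le a+t\le2a$ whenever $t<a$. Multiplying the last display by $R(z)^2$ therefore proves (11).

Both sides of the assertion are homogeneous of degree 2 in $\nu$, so we may assume $\nu(P)=1$. We may also assume $I>0$. If $R(x)\le\sqrt I/4$, then

$$\sqrt I\le\|R\|_{L^2(P)}\le R(x)+\|\varphi(x,\cdot)\|_{L^2(P)}$$

implies $\int_P\varphi(x,z)^2\,d\nu(z)\ge9I/16$. For such $x$,

$$\int_PF(x,z)\,d\nu(z)\le\frac I{16}+I-\frac{18I}{16}<0 .$$

For all other $x$, (11) gives $F\le96\,\Gamma/I$. Therefore

$$2(I-\Pi)=\iint F\le\frac{96}I\iint\Gamma=\frac{192}I\int_PwG\,d\nu .\qquad\square$$

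**Proof of Proposition 3.3:** It suffices to find adapted functions $\zeta_i\ge0$ with

$$\sum_{i\ge k}\zeta_i(X_{i+1})\le Cn,\qquad \int_{K\cap A_i}\zeta_iw_i\,d\nu\ge W_i(K)-cq.\tag{12}$$

Indeed, for $N\le i<N+\ell$ we then have

$$W_{N+\ell}(K)-cq\le W_i(K)-cq\le V\,\mathbb E[\zeta_i(X_{i+1})\mid\mathcal F_i].$$

Averaging over $i$ and conditioning on $\mathcal F_N$ gives the assertion.

Take $\chi_i$ from Lemma A.1 with $u=1$. For $(c,C)=(4,24)$, the choice $\zeta_i=2\chi_i$ satisfies (12).

Now let $\varphi$ be Hilbertian. For each $j$ with $2q_j<W_i(P_j)\le8q_j$, apply Lemma A.2 to $P=P_j\cap A_i$ and put $\psi_i=24\,G/W_i(P_j)$ on $P$. Put $\psi_i=0$ elsewhere. With $\bar\Phi$ the mean of $\Phi$ on $P$,

$$\Pi=2\int_P\|\Phi-\bar\Phi\|^2\,d\nu\le2\int_P\|\Phi-\Phi(y_j)\|^2\,d\nu\le2q_j .$$

Hence $\int_P\psi_iw_i\,d\nu\ge(W_i(P_j)-2q_j)/4$ for these cells. For cells with $W_i(P_j)>8q_j$, (9) gives $\int_{P_j\cap A_i}\chi_iw_i\,d\nu\ge W_i(P_j)/4$. The remaining cells have $W_i(P_j)-2q_j\le0$, and $\chi_i=1$ on $K\cap B\cap A_i$. Thus $\zeta_i=4(\chi_i+\psi_i)$ satisfies the second inequality in (12) with $c=2$.

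To verify the first inequality, let $t=\varphi(X_{i+1},z)<R_i(z)$. The sum of the $k$ smallest distances to $z$ then drops by $R_i(z)-t$, so $\bar R_i(z)$ drops by at least $(R_i(z)-t)/(2k-1)$. It follows that

$$w_i(z)-w_{i+1}(z)\ge\frac{R_i(z)(R_i(z)-t)}{2k-1}\ge\frac{R_i(z)^2-t^2}{4k}.$$

Integration over $P$ gives $G(X_{i+1})\le4k\,(W_i(P_j)-W_{i+1}(P_j))$. A positive value of $\psi_i(X_{i+1})$ collected in $P_j$ is therefore at most

$$\frac{48k}{q_j}\big(W_i(P_j)-W_{i+1}(P_j)\big).$$

Such values occur only when $W_i(P_j)\le8q_j$, so they sum to at most $384k$. Altogether,

$$\sum_i\zeta_i(X_{i+1})\le4(12+384)n\le1600\,n .\qquad\square$$

### A.2 Proofs of Section 4

**Proof of Theorem 4.1:** Apply Proposition 3.3 with $K=T$, $B=\emptyset$ and $n=km$, and take the infimum over $Y$. This gives the stated bound for $W_{N+\ell}(T)$, and hence for $\mathcal E_{N+\ell}$.

Under separability, dominated convergence gives $Q_m\to0$. The decreasing limit of $W_i(T)$ then has conditional expectation zero, so $\int_TD_i^2\,d\nu\le W_i(T)\to0$ almost surely. The functions $D_i$ decrease to a 1-Lipschitz limit that vanishes $\nu|_T$-almost everywhere, and therefore on the support of $\nu|_T$. The convergence claims follow from $|\hat s_{k,i}-s|\le D_i$.

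For the kernels (2), keeping only the term $z=y$ gives $\sigma_i\mu_{i+1}\ge(2k-1)\mathbb 1_Tw_i\nu$. In case (i), each $\Delta_i(y,z)$ is nonincreasing in $i$, so $\sigma_i\le\sigma_N$. In cases (ii) and (iii), the bounds $\Delta_i(y,z)\le\Delta_i(z,z)\le(2k-1)w_N(z)$ give $\sigma_i\le(2k-1)h\int w_N\,d\nu$. □

**Proof of Theorem 4.2:** Let $(B,Y)$ be feasible in the definition of $\Theta_n$, with value $q$. We prove (4) and (5) with $q$ in place of $\Theta_n$, and then let $q\downarrow\Theta_n$. Take $\chi_i$ from Lemma A.1 with $K=S$, and put $\xi_i=\chi_i(X_{i+1})\in[0,1]$.

Suppose that $v\ge0$ and $\pi\in[0,1]$ are such that $\mathbb E[\xi_i\mid\mathcal F_i]\ge\pi$ on $\{W_i>v\}$ for all $i\ge k$. For $\beta\in(0,1)$, convexity gives $\beta^{\xi_i}\le1-(1-\beta)\xi_i$. Since the events $\{W_i>v\}$ decrease, induction yields

$$\mathbb E\Big[\beta^{\xi_k+\dots+\xi_{k+\ell-1}}\,\mathbb 1_{\{W_{k+\ell}>v\}}\Big]\le\big(1-(1-\beta)\pi\big)^\ell .$$

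Together with (8), this shows

$$\mathbb P(W_{k+\ell}>v)\le\beta^{-12n}\big(1-(1-\beta)\pi\big)^\ell.\tag{13}$$

(a) Take $u=1$ and $v=(4+\varepsilon)q$. On $\{W_i>v\}$, (10) gives

$$\mathbb E[\xi_i\mid\mathcal F_i]\ge\frac\kappa2\Big(1-\frac{4q}{W_i}\Big)\ge\frac{\kappa\varepsilon}{16}.$$

Now (13) with $\beta=1/2$ gives (4), because $12\log2<9$.

(b) Take $u\ge3$ and $v=\frac{16}9u^4q\ge u^2(1+u)^2q$. On $\{W_i>v\}$, (10) gives

$$\mathbb E[\xi_i\mid\mathcal F_i]\ge\frac{u^2-1}{u^2+1}\ge1-\frac2{u^2}.$$

Apply (13) with $\beta=2/u^2$, $\pi=1-\beta$ and $\ell=24n$. Since $N\ge25n\ge k+24n$,

$$\mathbb P(W_N>v)\le\beta^{-12n}(2\beta)^{24n}=(8/u^2)^{12n}\le(8/u^2)^{12}.$$

Substituting $x=16u^4/9$ gives $\mathbb P(W_N>xq)\le(114/x)^6$ for all $x\ge144$. If $q=0$, then $W_N=0$ almost surely. Otherwise

$$\mathbb E[W_N]\le q\Big(144+\int_{144}^\infty(114/x)^6\,dx\Big)\le160\,q .$$

This proves (5).

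For $i\ge N$ we have $W_N\mu^\star_{i+1}\ge\mathbb 1_{A_i}w_i\nu$. Proposition 3.3 with $K=S$, $V=W_N$ and $\ell=N$, followed by (5), gives (6). Theorem 4.1 with the same $V$ and $\ell$, followed by (5), gives (7). □

### A.3 Proofs of Section 5

**Proof of Theorem 5.1:** Fix $Y$ with $1\le|Y|\le n$. Let $0<\lambda'<\lambda$ be such that $s$ is $\lambda'$-Lipschitz. For $\alpha\in\{\lambda',\lambda\}$ define

$$U_\alpha(z)=\min_{y\in Y}\big(s(y)+\alpha\varphi(y,z)\big).$$

Both functions belong to $\mathcal L_\lambda(Y)$. Using a minimizer for $U_\lambda(z)$ in the definition of $U_{\lambda'}(z)$ shows that $U_\lambda-U_{\lambda'}\ge(\lambda-\lambda')\varphi(\cdot,Y)$.

Outside $B=\{U_{\lambda'}<\gamma\}$ both functions are at least $\gamma$. Every $g$ satisfies $(g-U_\lambda)^2+(g-U_{\lambda'})^2\ge(U_\lambda-U_{\lambda'})^2/2$. Averaging the two errors therefore gives

$$\sup_{\tilde s\in\mathcal L_\lambda(Y)}\int_{\{\tilde s\ge\gamma\}}(g-\tilde s)^2\,d\nu\ge\frac{(\lambda-\lambda')^2}4\int_{S\setminus B}\varphi(z,Y)^2\,d\nu(z).\tag{14}$$

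The set $B$ is the union over $y\in Y$ of the balls $B_y=\{\varphi(y,\cdot)<t_y\}$, where $t_y=(\gamma-s(y))/\lambda'$. Subsequences of admissible sequences are admissible, so $\operatorname{cap}(B)\le\sum_y\operatorname{cap}(B_y)$.

(a) Take $\lambda'=3$. For $x,x'\in B_y$,

$$s(x)+\varphi(x,x')\le s(y)+2\varphi(y,x)+\varphi(y,x')<\gamma .$$

Thus $\operatorname{cap}(B_y)\le1$. By (14), $\Theta_{(k+1)n}\le4(\lambda-3)^{-2}\mathcal R_\lambda(n)$, and (5) gives the claim.

(b) Take $\lambda=1$ and $\lambda'=(1+\theta)/2$. Every $x\in B_y$ satisfies

$$\gamma-s(x)\ge(\lambda'-\theta)t_y=(1-\theta)t_y/2 .$$

The points of an admissible sequence in $B_y$ are at least this far apart. Comparing volumes gives

$$\operatorname{cap}(B_y)\le\big\lfloor(1+4/(1-\theta))^d\big\rfloor\le p:=\big\lfloor(5/(1-\theta))^d\big\rfloor .$$

By (14), $\Theta_{(k+p)n}\le16(1-\theta)^{-2}\mathcal R_1(n)$, and (5) gives the upper bound. The lower bound was noted before the theorem. □

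**Proof of Corollary 5.2:** For $t>0$ let $B^t=\{z:|z|\le1/t,\ s(z)\le\gamma-t\}$. Admissible sequences in this bounded set are $t/L$-separated, so $\operatorname{cap}(B^t)<\infty$. Zador's theorem for $f\mathbb 1_{S\setminus B^t}$, with $m=\lfloor(n-\operatorname{cap}(B^t))/k\rfloor$, gives

$$\limsup_{n\to\infty}(n/k)^{2/d}\Theta_n\le L^2J_d\Big(\int_{S\setminus B^t}f^{d/(d+2)}\Big)^{(d+2)/d}.$$

The function $f^{d/(d+2)}$ is integrable by Hölder's inequality and the moment condition. Since $S\setminus B^t\downarrow T$ as $t\downarrow0$, the right-hand side tends to $\Lambda$.

For large $N$, apply (4) with $\varepsilon=4$, $\ell=N-k$ and $n=\lfloor\kappa\ell/80\rfloor$. It gives $\mathbb P(W_N>8\Theta_n)\le e^{-n}$, which is summable in $N$. The Borel–Cantelli lemma yields the first claim.

For the second claim, use (14) with $\lambda'=1$. Then $T\subseteq S\setminus B$, so $\mathcal R_\lambda(n)\ge(\lambda-1)^2Q_n/4$. Zador's theorem for $f\mathbb 1_T$ completes the proof. □

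**Proof of Proposition 5.3:** Let $v_0,\dots,v_d\in\mathbb R^d$ be unit vectors with $\langle v_i,v_j\rangle=-1/d$ for $i\ne j$. For $d\ge3$ and $i\ne j$,

$$1<|v_i+v_j|<|v_i-v_j|<2 .$$

These inequalities show that the metrics below are monotone in the Euclidean distance.

(a) Let $d\ge\max\{N,3\}$, $S=\{\pm v_i\}$ and $\gamma=0$, and let $\nu$ be uniform on $\{v_0,\dots,v_d\}$. Let $\varphi$ be the path metric of the graph joining $v_i$ to $-v_j$ for all $i\ne j$. Distinct points of equal sign then have distance 2, and $\varphi(v_i,-v_i)=3$.

Put $\eta=(3-\lambda)/2\in(0,1]$. For an index $I$ and a value $\xi\in\{0,\eta\}$, define $s(v_I)=\xi$ and $s=\eta-\varphi(\cdot,v_I)$ elsewhere. This function changes by at most 1 along each edge, so (1) holds. Every $\tilde s\in\mathcal L_\lambda(\{\pm v_I\})$ satisfies $\tilde s(v_j)\le\eta-3+\lambda<0$ for $j\ne I$. The choice $g\equiv\xi$ therefore shows that $\mathcal R_\lambda(2)=0$.

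Fix the internal randomness of a method, and run it with the answers $\eta-2$ at every $v_j$ and $\eta-1$ at every $-v_j$. It visits at most $N$ indices and returns some $g$. If $I$ is not among these indices, the run on $s$ is identical for both values of $\xi$. Averaging over uniform $(I,\xi)$ and the internal randomness, the error is at least

$$\Big(1-\frac N{d+1}\Big)\frac{\eta^2}{4(d+1)}>0 .$$

Hence the expected error is positive for some $(I,\xi)$.

(b) Let $d=2N-1$, $S=\{v_0,\dots,v_d\}$, $\varphi(x,y)=\mathbb 1_{\{x\ne y\}}$ and $\gamma=0$, and let $\nu$ be uniform. Choose $T$ uniformly among the subsets of size $m$. Put $s=-1/2$ outside $T$, and give $s$ independent uniform values in $\{0,1/2\}$ on $T$. Then (1) holds, $Q_m=0$ and $\Theta_k\le1$.

We may assume that the method visits exactly $N$ distinct points. By exchangeability, the expected number of unvisited tail points is $m/2$. Given $T$ and the observations, their values remain uniform on $\{0,1/2\}$. Each therefore contributes at least $\frac1{16}\cdot\frac1{2N}$ to the expected error. The average error is at least $m/(64N)$, so some $s$ attains this bound.

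(c) Let $d\ge3$, $S=\{0\}\cup\{\pm v_i\}$ and $\gamma=-1$, and let $\nu$ be uniform on $S\setminus\{0\}$. For $c=2$ use the Euclidean distance. For $c=4$ put $\varphi(0,\pm v_i)=1$, and let all other distances between distinct points be 2. Order neighbors by Euclidean distance.

Put $\delta=\varphi(v_0,-v_1)$, $s(\pm v_i)=\pm\delta/2$ and $s(0)=0$. Then (1) holds and $T=S$. The center $0$ shows that $Q_m\le1$ and $\Theta_n\le1$ for all $m\ge1$ and $n\ge k$.

Fix $N$, draw the first $k$ points independently from $\nu$, and let $d\to\infty$, so that $\delta^2\to c$. We have $w_i\le4$ everywhere, and $w_i\to c$ uniformly outside $\{0,\pm X_1,\dots,\pm X_i\}$. The total variation distance between the law of $(X_1,\dots,X_N)$ and $\nu^{\otimes N}$ therefore tends to zero.

If each sign occurs at least $k$ times in the design, then all $k$ neighbors of any $z\notin\{0,\pm X_1,\dots,\pm X_N\}$ have the sign opposite to that of $z$. The squared error at $z$ is then $\delta^2$. Hence

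$$\liminf_{d\to\infty}\mathbb E[\mathcal E_N]\ge c\;\mathbb P\big(k\le\operatorname{Bin}(N,1/2)\le N-k\big).$$

The right-hand side tends to $c$ as $N\to\infty$, whereas the remainders in (6) and (7) tend to zero for fixed $m$ and $n$. □
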